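# PLDP-SCP: Order-Optimal Error per Change for Large Populations under Personalized w-Event Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under personalized w-event local differential privacy, each user protects every $w_i$ consecutive values with her own budget $\epsilon_i$. The error bounds of PLDP-IDS for this model either grow exponentially with the number of publications per window or contain an unquantified term. For budgets $\epsilon_i\le1$, we give an online mechanism with a guarantee on every fixed stream. Up to a constant, its total squared error is at most the error of the best piecewise-constant approximation plus an explicit price per piece and per scheduled refresh. Suppose there are at least three pieces, the horizon covers the longest window, and the refresh period is tuned to the average piece length. Then, for sufficiently large populations, this price is optimal up to an absolute constant among all fully interactive mechanisms, for every domain size and every mixture of requirements. In the same regime, mechanisms that perturb only current values, including those of PLDP-IDS, lose a logarithmic factor for some mixtures of windows.**

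***Index Terms*—personalized local differential privacy, data stream, minimax error.**

## I. Introduction

A population's frequencies often change rarely even when its members change their values all the time. A private collector should therefore pay for changes of the aggregate rather than for time slots. This is difficult because the changes must be located from noisy reports, and personalized users recover their budgets at different speeds.

Du et al. [1] introduced this personalized problem and the mechanisms PLPD$^+$ and PLPA$^+$. Their utility theorems [1, Theorems V.4 and V.5] assume at most $s$ evenly spaced publications per window. The first bound contains the factor $(2^s-1)/s$. The second contains an error $err_{nlf}$ that is left unquantified.

We determine the cost of a change, up to an absolute constant, for large populations with $\epsilon_i\le1$. For $n$ equally weighted users, let $V=n^{-2}\sum_i w_i/\epsilon_i^2$, and let $V_k$ be the part of this sum with $2^k\le w_i<2^{k+1}$. If the constant pieces have average length about $2^\ell$, each piece costs

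$$\kappa_\ell=V(d+\ln\ell)+\max_{0\le k\le\ell}V_k(\ell-k),\tag{1}$$

where $d$ is the domain size. The term $dV$ pays for learning the new histogram. The term $V\ln\ell$ pays for not knowing the duration of a change. The last term pays for changes that are rare relative to a window. It is a maximum over window classes, not a sum, and it has no factor $d$.

**Example 1.** *Take $\ell$ groups with windows $1,2,\dots,2^{\ell-1}$, a common budget, and sizes inversely proportional to their windows. Let $d\ge\ln\ell$. Then $V_k=V/\ell$, so in a large population our mechanism pays $O(dV)$ per piece. By Theorem V.2, every mechanism that perturbs only current values pays $\Omega(dV\ell)$, however it schedules its users.*

**Contributions.** All results assume $\epsilon_i\le1$.

- Section IV gives the Screen–Check–Publish (SCP) mechanism. Its error bound holds for every population size, horizon and fixed stream, and is linear in the number of pieces.
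- Section V shows that (1) is the minimax cost among all interactive mechanisms. This needs a sufficiently large population, at least three pieces, and a horizon no shorter than any window.
- Under the same conditions, Section V proves a stronger lower bound for a class that contains PLPD$^+$ and PLPA$^+$.

## II. Related Work

### A. Local Differential Privacy on Streams

Kellaris et al. [2] introduced w-event privacy and the rule of spending half of the remaining budget. Ren et al. [3] moved to the local model and divided the population instead. We use both ideas. The closest work is [1], whose revised version keeps the factor $(2^s-1)/s$ and the term $err_{nlf}$ in its Theorems IV.3 and IV.4.

Joseph et al. [4] track subgroups that draw fresh samples from rarely changing distributions. Erlingsson et al. [5] bound the number of changes of each individual. We make neither assumption. Berrett and Yu [6] study detection delay, and Aliakbarpour et al. [7] study one-shot estimation with heterogeneous budgets.

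**TABLE I: Error per slot for a common requirement $(w,\epsilon)$, $\epsilon\le1$.**

| Method | Meaning of $s$ | Bound |
|---|---|---|
| PLPD$^+$ [1] | publications per window | contains a term of order $\frac{2^s}{s}\cdot\frac{d^2}{n\epsilon^2}$ |
| PLPA$^+$ [1] | publications per window | contains $err_{nlf}$ |
| SCP, under the conditions of Theorem V.1 | average pieces per window | $\Theta\big(\frac{s}{n\epsilon^2}\big(d+\ln\log_2\frac{4w}{s}+(\ln\frac1s)_+\big)\big)$ |

In [1], $s$ describes the mechanism's behavior, whereas here it describes the input. Theorem V.2 gives a comparison that does not depend on identifying the two. The change from $d^2$ to $d$ comes from a standard randomizer and is not new.

### B. Change Tracking and Lower Bounds

Gafni et al. [8] study our loss without privacy, with one observation per slot. Restarting when a Haar coefficient is large follows Baby and Wang [9]. Measuring again after a suspicious observation goes back to dynamic sampling [10], [11] and distilled sensing [12]. Iterated logarithms caused by an unknown scale appear in sequential testing [13] and offline piecewise-constant estimation [14].

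Our lower bounds use Assouad's method and Bessel-type information bounds, as in [15], [16]. The additional difficulty is that a user may perturb any function of her history, so her budget cannot be attributed to individual slots.

## III. Problem Settings

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

### A. Data Streams

At slot $t$, user $i\in[n]$ holds one of $d\ge2$ values, written as a standard basis vector $x_{i,t}$. The stream is arbitrary but fixed in advance. For public weights $\lambda_i\ge0$ summing to one, the target is $f_t=\sum_i\lambda_ix_{i,t}$. Equal weights give the ordinary frequency.

For an interval $I$, let $\bar f_I$ be the mean of $f$ on $I$, and let $D(I)=\sum_{t\in I}\|f_t-\bar f_I\|^2$.

**Definition 1.** For a horizon $T$, let $A_S$ be the minimum of $\sum_P D(P)$ over partitions of $[T]$ into at most $S$ intervals $P$. The stream *has at most $S$ pieces* if $A_S=0$.

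### B. Privacy Definition

A mechanism produces a transcript with finitely many messages per slot. The transcript so far determines the next sender. A user's message may depend on the transcript, her values so far and her private coins. The transcript includes the server's coins and the publication $\hat f_t$ that closes slot $t$.

**Definition 2** ($(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP [1])**.** A mechanism is $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP if changing the values of any user $i$ within $w_i$ consecutive slots multiplies the probability of each transcript event by at most $e^{\epsilon_i}$.

The requirements are public, and $0<\epsilon_i\le1$.

**Definition 3.** A mechanism is *memoryless* if each user message depends only on the transcript, the sender's current value and fresh coins.

PLPD, PLPA, PLPD$^+$ and PLPA$^+$ are memoryless. They enforce Definition 2 by adding up per-slot budgets. SCP uses past values and satisfies Definition 2 directly.

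### C. Problem Definition

We minimize $\mathrm{Err}_T=\mathbb E\sum_{t\le T}\|\hat f_t-f_t\|^2$ subject to Definition 2. For general weights, $\kappa_\ell$ is defined by (1) and Table II.

**TABLE II: Notations.**

| Notation | Description |
|---|---|
| $k_i,\ \omega_i$ | $\lfloor\log_2w_i\rfloor$ and $2^{k_i}$ |
| $v_i$ | $\lambda_i^2w_i/\epsilon_i^2$ |
| $V,\ V_k,\ V_G$ | sum of $v_i$ over all users, over $k_i=k$, over $i\in G$ |
| $\gamma,\ \rho_\ell$ | $\max_i\lambda_iw_i/\epsilon_i$ and $(d+\ell)^2\gamma^2$ |
| dyadic interval | $(r2^j,(r+1)2^j]$ with integers $r,j\ge0$ |
| block of user $i$ | dyadic interval of length $\omega_i$ |

## IV. The Screen–Check–Publish Approach

SCP has one parameter, a refresh period $L=2^\ell$ with $\ell\ge2$. It uses three channels with independent coins. Fix sufficiently large absolute constants $C_0$ and then $C_1$, and put $\tau=C_1\sqrt{\kappa_\ell+\rho_\ell}$.

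### A. Query Channels

A query $q$ issued at slot $t$ has a length $h=2^j$, signs $\psi_q(t')\in\{\pm1\}$ on $I_q=(t-h,t]$, and a *gain* $m=m_{i,q}\ge1$ for each user. Define

$$z_{i,q}=\frac1h\sum_{t'\in I_q}\psi_q(t')x_{i,t'},\qquad z_q=\sum_i\lambda_iz_{i,q}.$$

Let $Z$ be a fresh vector of $d$ independent standard Laplace variables. User $i$ answers as follows.

- **Short queries ($h\le\omega_i$).** For each channel and block, she draws a uniform point in $[0,1]$. Short queries issued in that block receive consecutive disjoint subintervals of lengths $\pi=mh/(C_0\omega_i)$. If the subinterval of $q$ contains her point, she sends $\hat z_{i,q}=(z_{i,q}+C_0Z/\epsilon_i)/\pi$. Otherwise $\hat z_{i,q}=0$.
- **Long queries ($h>\omega_i$).** She sends $\hat z_{i,q}=z_{i,q}+(C_0/\epsilon_i)\sqrt{\omega_i/(mh)}\,Z$.

The server forms $\hat z_q=\sum_i\lambda_i\hat z_{i,q}$. Lemma VII.1 shows that the subintervals always fit in $[0,1]$.

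### B. Screening and Checking

The screening channel issues, at each slot, the query of length one with positive sign and gain one. Call the result $y_t$.

A *test of level* $j\in[\ell]$ consists of two adjacent dyadic intervals of length $2^{j-1}$, with sign $-1$ on the first and $+1$ on the second. Its screening value is
$$Y_q=2^{-j/2}\Big\|\sum_{t\in I_q}\psi_q(t)y_t\Big\|.$$
The test is *suspicious* if $Y_q>4\tau$.

The tests of each level are grouped into *batches* of $\ell^4$ consecutive tests. Only the first suspicious test of a batch is sent to the checking channel, with gains

$$m_{i,q}=(1+|\min(k_i,\ell)-j|)^3.$$

The batch becomes *trusted* if this check returns $2^{j/2}\|\hat z_q\|>2\tau$. A test raises an *alarm* if it is suspicious and its batch is trusted, or if $Y_q>2\ell\tau$.

### C. Publication

Alarms divide time into epochs, as specified in Algorithm 1. Let $l_r$ be the length of epoch $r$. User $i$ keeps a reserve

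$$b_{i,1}=\omega_i,\qquad b_{i,r+1}=\tfrac12\big(b_{i,r}+\min(l_r,\omega_i)\big).\tag{2}$$

A publication query of length $2^j$ in epoch $r$ has gain $\max(1,\sqrt{b_{i,r}/2^j})$ if it is short, and $(1+j-k_i)^3$ if it is long. A small reserve makes a long epoch less accurate, but that epoch then refills the reserve. This amortization removes the exponential factor.

**Algorithm 1: SCP at slot $t$**

1. Obtain $y_t$ and compute $Y_q$ for all tests ending at $t$.
2. Check each such test that is the first suspicious test of its batch.
3. Start a new epoch at $t$ if $t\equiv1\pmod L$, or if a test ending at $t$ and contained in the current epoch raises an alarm.
4. If $t$ is the $2^j$-th slot of its epoch for some $j\ge0$, issue the publication query of length $2^j$ with all signs positive, and publish its result. Otherwise repeat the previous publication.

### D. Analysis

**Time Complexity Analysis.** The first $T$ slots contain $O(T)$ tests and queries. With prefix sums, SCP takes $O(nd)$ amortized arithmetic operations per slot.

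**Privacy Analysis.**

**Theorem IV.1.** *SCP satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

*Proof.* See Appendix VII-A. □

**Utility Analysis.**

**Theorem IV.2.** *Let all $\epsilon_i\le1$. For every fixed stream and all $T,S\ge1$, SCP with $L=2^\ell\ge4$ satisfies*

$$\mathrm{Err}_T\le C\Big(A_S+\Big(S+\frac TL\Big)(\kappa_\ell+\rho_\ell)\Big).$$

*Proof.* See Appendix VII-B. □

For equal weights and a fixed mixture of requirements, $\kappa_\ell$ has order $1/n$ and $\rho_\ell$ has order $1/n^2$. The theorem allows any relation between requirements and data. If all privacy groups have the same frequencies, the weights $\lambda_i\propto\epsilon_i^2/w_i$ give the same target with $V=1/\sum_i(\epsilon_i^2/w_i)$.

## V. Optimality

Fix any population $(w_i,\epsilon_i,\lambda_i)_{i\le n}$ with $\epsilon_i\le1$. Its *$N$-fold copy* replaces user $i$ by $N$ users with the same requirement and weight $\lambda_i/N$. This divides $\kappa_\ell$ by $N$ and $\rho_\ell$ by $N^2$. Below, $V_k$ and $\kappa_\ell$ refer to the original population.

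Let $\mathcal R_N$ be the infimum, over $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP mechanisms for the $N$-fold copy, of the largest $\mathrm{Err}_T$ over streams with at most $S$ pieces. Define $\mathcal R_N^{\rm mem}$ in the same way for memoryless mechanisms.

**Theorem V.1.** *Let $3\le S\le T$, $T\ge\max_iw_i$ and $\ell=\lfloor\log_2(T/S)\rfloor+2$. There is $N_0$, depending on the population and on $d,T,S$, such that for $N\ge N_0$,*

$$c\,\frac{S\kappa_\ell}{N}\le\mathcal R_N\le C\,\frac{S\kappa_\ell}{N}.$$

*SCP with $L=2^\ell$ attains the upper bound.*

*Proof.* The upper bound follows from Theorems IV.1 and IV.2. The lower bound is proved in Appendix VII-D. □

**Theorem V.2.** *Under the same conditions,*

$$\mathcal R_N^{\rm mem}\ge c\,\frac{Sd}{N}\sum_{k\ge0}V_k\big(1+(\ell-k)_+\big).$$

*Proof.* See Appendix VII-D. □

## VI. Conclusion

Under the conditions of Theorem V.1, a change costs $\Theta(\kappa_\ell)$, and attaining this cost can require users to report on past values. We have not quantified $N_0$, so optimality is not claimed for small populations. The optimal refresh period depends on $T/S$. The constants are not optimized, and we report no experiments.

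## VII. Appendix

### A. Proof for Privacy Analysis

**Lemma VII.1.** *In each channel, the short queries issued in a block of user $i$ satisfy $\sum mh\le C\omega_i$, with $C$ independent of $C_0$ and $C_1$.*

*Proof.* Drop the index $i$. For screening, the sum equals $\omega$.

For checking, the level-$j$ tests ending in the block meet at most $2+2\omega/(2^j\ell^4)$ batches. A short check has gain at most $\min\{(1+k-j)^3,\ell^3\}$. The sum is therefore at most
$$\sum_{j=1}^{\min(k,\ell)}\big(2^{j+1}(1+k-j)^3+2\omega/\ell\big)\le C\omega.$$

For publication, put $\bar l_r=\min(l_r,\omega)$. By geometric summation, epoch $r$ contributes at most $C(b_r+\bar l_r)$. Among the epochs meeting the block, all but two lie inside it, so $\sum\bar l_r\le3\omega$. Summing (2) over these epochs and using $b_r\le\omega$ gives $\sum b_r\le\sum\bar l_r+2\omega\le5\omega$. □

*Proof of Theorem IV.1.* Change user $i$ within $w_i<2\omega_i$ consecutive slots. Condition on her uniform points, which are independent of the data. Along a fixed transcript all queries are fixed, so the likelihood ratio is a product of ratios of Laplace densities.

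Consider one channel. The affected short queries are issued in at most four blocks. She answers at most one per block, and its $\ell_1$-sensitivity is at most 2. These answers cost at most $8\epsilon_i/C_0$.

For a long length $h=2^{k_i+r}$, each slot belongs to at most two queries. Their total $\ell_1$-change is at most $8\omega_i/h$, and their gain is $(1+r)^3$. They cost at most $(8\epsilon_i/C_0)(1+r)^{3/2}2^{-r/2}$. This is summable over $r\ge1$, so each channel costs at most $\epsilon_i/3$ for large $C_0$. □

### B. Proof for Utility Analysis

The checking queries depend only on screening. The publication queries depend only on screening and checking. Thus each channel's query list is independent of its own coins.

**Lemma VII.2.** *Condition on the preceding channels. For a query of length $h$, let $\xi=\sqrt h(\hat z_q-z_q)$ and $\sigma_q^2=\sum_iv_i/m_{i,q}$. Then $\mathbb E\|\xi\|^2\le Cd\sigma_q^2$ and, for $u>0$,*

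$$\Pr\Big[\|\xi\|>C\big(\sigma_q\sqrt{d+u}+\gamma(d+u)\big)\Big]\le e^{-u}.$$

*The same bounds hold with $\sigma_q^2=V$ for the screening noise $\xi_q=h^{-1/2}\sum_{t\in I_q}\psi_q(t)(y_t-f_t)$ of a test.*

*Proof.* We use Bernstein's inequality [17, Theorem 2.10]. If independent variables satisfy $\sum\mathbb E|X_i|^r\le\frac{r!}2\sigma^2b^{r-2}$ for all integers $r\ge2$, then their centered sum exceeds $\sigma\sqrt{2u}+bu$ with probability at most $e^{-u}$.

Fix a unit vector $a$. Since $\mathbb Ee^{\pm\langle a,Z\rangle/2}\le4/3$, we have $\mathbb E|\langle a,Z\rangle|^r\le r!C^r$. All answers are unbiased. Put $X_i=\sqrt h\lambda_i\langle a,\hat z_{i,q}\rangle$ for short queries, and center this variable for long ones. Then $\mathbb E|X_i|^r$ is at most

$$\pi\,r!\Big(\frac{C\sqrt h\lambda_i}{\epsilon_i\pi}\Big)^r\quad\text{or}\quad r!\Big(\frac{C\lambda_i\sqrt{\omega_i/m}}{\epsilon_i}\Big)^r,$$

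respectively. Both are at most $r!\,C(v_i/m)(C\gamma)^{r-2}$.

For screening noise, use one variable for each user and each of her blocks $B$. It is nonzero with probability $\pi|I_q\cap B|$, where $\pi=1/(C_0\omega_i)$. Its $r$-th absolute moment is at most $\pi|I_q\cap B|\,r!\,(C\lambda_i/(\epsilon_i\pi\sqrt h))^r$. Summing over $B$ gives the same bound with $m=1$.

The case $r=2$ gives the variance claim. Bernstein's inequality and a $\frac12$-net of the unit sphere of size at most $5^d$ give the tail bound. □

For a test of length $h$, put $\theta_q=\sqrt h\|z_q\|$. Let $\theta(E)$ be the maximum of $\theta_q$ over tests inside $E$, or zero if there are none.

**Lemma VII.3.** *If an interval $E$ with $|E|\le L$ is cut at $m$ places into intervals $P$, then $D(E)\le\sum_PD(P)+Cm\,\theta(E)^2$.*

*Proof.* Assume $m\ge1$ and write $\theta=\theta(E)$. The means of adjacent dyadic intervals of length $2^j$ in $E$ differ by at most $\sqrt2\,\theta2^{-j/2}$.

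There are at most two longest dyadic intervals in $E$, and if there are two they are adjacent. Let $\mu$ be the mean on one of them. Every shorter dyadic interval in $E$ equals, or is adjacent to, a half of a dyadic interval in $E$ of twice its length. Summing a geometric series gives $\|\bar f_I-\mu\|\le C\theta/\sqrt{|I|}$ for all dyadic $I\subseteq E$.

Each $P$ is a disjoint union of dyadic intervals, at most two of each length. Hence $|P|\,\|\bar f_P-\mu\|^2\le C\theta^2$. Finally,
$$D(E)\le\sum_{t\in E}\|f_t-\mu\|^2=\sum_P\big(D(P)+|P|\,\|\bar f_P-\mu\|^2\big).\qquad\square$$

*Proof of Theorem IV.2.* Consider only tests ending by $T$. There are at most $2T/2^j$ of level $j$. Put $p=\ell^{-7}$.

*1) Noise.* For $0\le k\le\ell$, let $\bar V_k$ be the sum of $v_i$ over $\min(k_i,\ell)=k$. We have $\ell-j+1\le(\ell-k+1)(1+|k-j|)$. A level-$j$ check therefore satisfies

$$\sigma_q^2(\ell-j+1)\le\sum_k\frac{\bar V_k(\ell-k+1)}{(1+|k-j|)^2}\le C\kappa_\ell.$$

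Also $\sigma_q^2\le V$. For large $C_1$, Lemma VII.2 now gives three bounds:

- A screening noise exceeds $\tau$ in norm with probability at most $p$.
- Given screening, the noise of a level-$j$ check exceeds $\tau$ in norm with probability at most $p2^{j}/L$.
- For $y\ge1$, $\Pr[\|\xi_q\|>y\tau]\le e^{-10y}$.

Integrating the last bound yields

$$\mathbb E\big[\|\xi_q\|^2\,\mathbf 1\{\|\xi_q\|>\ell\tau\}\big]\le C\tau^2L^{-2}.\tag{3}$$

*2) Number of epochs.* Fix a partition attaining $A_S$, and let $g_t$ be the mean of $f$ on the part containing $t$. Put $S'=S+A_S/\tau^2$. Call a test *quiet* if $\theta_q\le\tau$.

By Cauchy–Schwarz, a non-quiet test either straddles a cut of the partition or satisfies $\sum_{t\in I_q}\|f_t-g_t\|^2>\tau^2$. At each level, a slot lies in at most two tests. So there are at most $2\ell S'$ non-quiet tests.

A quiet test can raise an alarm in three ways.

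- It has $Y_q>2\ell\tau$. The expected number of these is at most $2Te^{-10\ell}\le 2T/L$.
- It is suspicious and its batch contains a non-quiet test. The expected number is at most $2\ell S'\cdot\ell^4p\le S'$.
- Its batch is entirely quiet but trusted, which requires check noise above $\tau$. The expected number is at most $\sum_j(2T/2^j)\,p2^j/L\le T/L$.

Let $t_r$ be the first slot of epoch $r$. A test that starts epoch $r+1$ lies in $[t_r,t_{r+1}]$. These intervals overlap only at endpoints, so non-quiet tests start at most $2S'$ epochs. The number $K$ of epochs starting by $T$ thus satisfies

$$\mathbb EK\le C(S'+T/L).\tag{4}$$

*3) Variation inside epochs.* Call a test *loud* if $\theta_q>5\tau$. Suppose that all screening noises and the check noise in its batch have norm at most $\tau$. Then the test is suspicious. The first suspicious test of the batch has $\theta>3\tau$, so the batch is trusted and the loud test raises an alarm. Hence the expected number of loud tests without an alarm is at most $2\ell S'(\ell^4+1)p\le4S'/\ell^2$.

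Truncate the last epoch at $T$. No test inside an epoch $E$ raised an alarm, so

$$\theta(E)^2\le18\ell^2\tau^2+2\sum_{q:I_q\subseteq E}\|\xi_q\|^2\,\mathbf 1\{\|\xi_q\|>\ell\tau\}.$$

Let $n_E\le2L$ be the number of loud tests inside $E$. Cut $E$ at their midpoints and apply Lemma VII.3. The resulting parts contain no loud test. Cut them at the cuts of the optimal partition and apply the lemma again. This gives

$$\sum_ED(E)\le A_S+CS\tau^2+C\sum_En_E\,\theta(E)^2.$$

The bound on missed loud tests and (3) imply

$$\mathbb E\sum_ED(E)\le C\tau^2(S'+T/L).\tag{5}$$

*4) Publication error.* In an epoch $E$, let $e_u$ be the distance from $\bar f_E$ to the frequency at its $u$-th slot. The publication at that slot estimates a prefix mean of length between $u/2$ and $u$. Its bias is at most $e_u+\frac2u\sum_{u'\le u}e_{u'}$. Hardy's inequality, $\sum_u(\frac1u\sum_{u'\le u}e_{u'})^2\le4\sum_ue_u^2$, bounds the total squared bias by $25D(E)$.

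A query of length $h$ is used for at most $h$ slots. By Lemma VII.2, its noise contributes at most $Cd\sum_iv_i/m_{i,q}$. For user $i$ and epoch $r$,

$$\sum_q\frac1{m_{i,q}}\le C+\log_2\Big(1+\frac{\min(l_r,\omega_i)}{b_{i,r}}\Big)=C+1+\log_2\frac{b_{i,r+1}}{b_{i,r}}.$$

The logarithms telescope, and $b_{i,K+1}\le b_{i,1}$. The total noise contribution is therefore at most $CdV\,\mathbb EK$. Together with (4), (5) and $dV\le\tau^2$, this proves the theorem. □

### C. Likelihood Lemmas

Call the original users *types* and their replacements *copies*. Write the domain as $\{0,\dots,d-1\}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed. They are uniform over mechanisms and almost all transcripts.

A *direction* $\nu$ assigns a rational number $\nu_i(x)$ to each type $i$ and each nonzero trajectory $x\in\{0,\dots,d-1\}^T$. A *profile* is a nonnegative direction. Each proof below uses a finite set of profiles fixed in advance. Let $N_1$ be the largest multiple of their common denominator that is at most $\sqrt N$.

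Under profile $a$, exactly $N_1a_i(x)$ copies of type $i$ hold $x$, with the assignment uniformly random. All other copies hold the zero trajectory. Let $P_a$ be the law of the transcript.

We ignore symbol 0 and multiply true and published frequencies by $N/N_1$. The frequency of $y\ne0$ at slot $t$ is then the deterministic number $\sum_i\lambda_i\sum_{x:x_t=y}a_i(x)$. *Loss* means squared error in these units. For large $N$, an expected loss of $B$ implies $\mathrm{Err}_T\ge B/(2N)$ on some stream in the support.

Let $u_{c,s}(x)$ be the likelihood ratio, relative to $P_0$, of the first $s$ messages when copy $c$ alone holds $x$. Private coins are independent, so the ratio for any assignment $(x_c)$ is $\prod_cu_{c,s}(x_c)$, and each message changes only its sender's factor. Privacy gives $e^{-T}\le u_{c,s}\le e^T$.

Let $\bar u_{i,s}$ be the average of $u_{c,s}$ over the copies of type $i$. For such a copy, put $\phi_{c,s}=u_{c,s}/\bar u_{i,s}-1$, and define

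$$Q_s(\nu)=\frac1N\sum_i\sum_{c\text{ of type }i}\langle\nu_i,\phi_{c,s}\rangle^2.$$

We have $\phi_{c,s}(x)=0$ until the first nonzero entry of $x$. If the nonzero entries so far lie within $w_i$ consecutive slots, then

$$|\phi_{c,s}(x)|\le e^{2\epsilon_i}-1\le7\epsilon_i.\tag{6}$$

**Lemma VII.4.** *Let $a$, $a+\nu$ and $a+2\nu$ be profiles. Let $B$ be an event determined at a stopping time $\sigma$, with $Q_\sigma(\nu)\le K$ on $B$. Then*

$$P_{a+\nu}(B)\le(1+o(1))\,e^{K/2}\sqrt{P_a(B)P_{a+2\nu}(B)}.$$

*The same holds for mixtures over $a$.*

*Proof.* Fix a transcript prefix and a type $i$. List its nonzero trajectories with multiplicity as $x_1,\dots,x_m$, where $m=O(\sqrt N)$. Its factor in $dP_a/dP_0$ is

$$\frac{N^m}{N(N-1)\cdots(N-m+1)}\;\prod_r\bar u_i(x_r)\;\Pr[c_1,\dots,c_m\text{ are distinct}],$$

where the $c_r$ are independent and $\Pr[c_r=c]=(1+\phi_c(x_r))/N$. Since $\sum_c\phi_c=0$, the expected number of colliding pairs is

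$$\mu=\frac{m^2}{2N}+\frac1{2N}\sum_c\langle a_i,\phi_c\rangle^2+o(1)=O(1).$$

We apply the Chen–Stein bound [18, Theorem 1]. If each indicator $X_\alpha$ is independent of the family outside a neighborhood $B_\alpha\ni\alpha$, and $\mu=\sum_\alpha\mathbb EX_\alpha$, then

$$\Big|\Pr\Big[\sum_\alpha X_\alpha=0\Big]-e^{-\mu}\Big|\le\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathbb EX_\alpha\,\mathbb EX_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_{\alpha'}].$$

For collisions, neighboring pairs share an index, and the right side is $O(m^3/N^2)=o(1)$. The leading fraction above equals $\exp(m^2/(2N)+o(1))$. Multiplying over types gives

$$\ln\frac{dP_a}{dP_0}=(\text{a linear function of }a)-\tfrac12Q(a)+o(1).$$

As $Q$ is a quadratic form, the density at $a+\nu$ is $(1+o(1))e^{Q(\nu)/2}$ times the geometric mean of the densities at $a$ and $a+2\nu$. Cauchy–Schwarz gives both claims. □

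Put $M_{c,s}=\langle\nu_i,u_{c,s}-1\rangle$, and define the nondecreasing process
$$W_s(\nu)=\frac1N\sum_c\sum_{s'\le s}(M_{c,s'}-M_{c,s'-1})^2.$$

**Lemma VII.5.** *One message changes $Q_s(\nu)$ by $O(1/N)$. For every profile $a$, $\sup_s|Q_s(\nu)-W_s(\nu)|\to0$ in $P_a$-probability.*

*Proof.* A message changes its sender's $\phi$ by $O(1)$ and every other $\phi$ by $O(1/N)$. This proves the first claim.

Under $P_0$, each $u_{c,s}(x)$ is a bounded martingale, so its squared increments have expected sum $O(1)$. Only one copy moves at a time. Hence the martingales $\bar u_{i,s}(x)-1$ and

$$\frac1N\sum_cM_{c,s}^2-W_s(\nu)=\frac2N\sum_c\sum_{s'\le s}M_{c,s'-1}(M_{c,s'}-M_{c,s'-1})$$

have second moments $O(1/N)$. By Doob's inequality, they tend to zero in probability uniformly in $s$. Also $Q_s(\nu)-\frac1N\sum_cM_{c,s}^2=O(\max_{i,x}|\bar u_{i,s}(x)-1|)$. This proves the second claim under $P_0$. Lemma VII.4 for the profiles $0,a,2a$ gives $P_a(B)=O(\sqrt{P_0(B)})$, which transfers it to $P_a$. □

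### D. Proofs of the Lower Bounds

Put $H=2^{\ell-2}$, $S_0=\lfloor S/3\rfloor$ and $T_0=S_0H$. Then $S_0\ge S/5$ and $T/10\le T_0\le T$. Split $[T_0]$ into $S_0$ *periods* of length $H$. Sets of types with zero total $v_i$ contribute nothing below and are skipped.

Given a set $G$ of types, $\beta>0$ and a length $h$, choose rational amplitudes $\eta_{i,h}$, $i\in G$, between one and two times $\sqrt{\beta/(hV_G)}\,\lambda_iw_i/\epsilon_i^2$. With $\Delta_h=\sum_{i\in G}\lambda_i\eta_{i,h}$,

$$h\Delta_h^2\ge\beta V_G,\qquad49\epsilon_i^2\eta_{i,h}^2\,\frac h{\omega_i}\le392\beta\,\frac{v_i}{V_G}.\tag{7}$$

Let $\mathcal I$ be a family of disjoint dyadic intervals in $[T_0]$, each of length at most $\min_{i\in G}\omega_i$, and let $1\le m\le d-1$. For a type $i\in G$ and one of its blocks, define a random trajectory $X$ as follows. It vanishes outside the members of $\mathcal I$ in that block. On each such member $I$ it takes an independent constant value $X_I$, which is 0 with probability $1/2$ and otherwise uniform in $[m]$.

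For $I\in\mathcal I$ and $y\in[m]$, use the block containing $I$ to define

$$(\nu^{\mathcal I}_{I,y})_i(x)=\eta_{i,|I|}\big(\Pr[X=x\mid X_I=y]-\Pr[X=x\mid X_I=0]\big).$$

This direction raises the frequency of $y$ on $I$ by $\Delta_{|I|}$. It changes no other frequency of a nonzero symbol.

**Lemma VII.6.** *With $C_2=44\cdot392$, at every time $s$,*
$$\sum_{I\in\mathcal I}\sum_{y\in[m]}|I|\,Q_s(\nu^{\mathcal I}_{I,y})\le C_2\,m\beta T_0.$$

*Proof.* Fix a copy and a block. Put $\varphi_I(y)=\mathbb E[\phi_{c,s}(X)\mid X_I=y]-\mathbb E\phi_{c,s}(X)$, with expectations over $X$. Independence and (6) give
$$\sum_I\mathbb E\varphi_I(X_I)^2\le\operatorname{Var}\phi_{c,s}(X)\le49\epsilon_i^2.$$
Moreover, $\sum_y(\varphi_I(y)-\varphi_I(0))^2\le4m\,\mathbb E\varphi_I(X_I)^2$. Since $\omega_i\le10T_0$, at most $11T_0/\omega_i$ blocks meet $[T_0]$. Sum over blocks and copies, and use (7). □

#### 1) The term $dV$

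Let $\beta=1/(8C_2)$ and $G_j=\{i:\min(k_i,\ell-2)=j\}$ for $0\le j\le\ell-2$. For each $j$, period $I$ and symbol $y\ne0$, we define a direction on $G_j$. We evaluate its $Q$ at the end of the $2^j$-th slot of $I$.

- For $j<\ell-2$, give amplitude $\eta_{i,2^j}$ to the trajectory equal to $y$ on $I$ and zero elsewhere. By (6) and (7), $Q\le392\beta\le1$.
- For $j=\ell-2$, use $\nu^{\mathcal I}_{I,y}$, where $\mathcal I$ is the family of periods and $m=d-1$. Here evaluate $Q$ on the final transcript instead. By Lemma VII.6, at most one eighth of the pairs $(I,y)$ have $Q>1$.

Add each direction to a baseline according to an independent fair bit. The baseline gives a large constant to every trajectory used, so that all required profiles are nonnegative. The frequencies have at most $S_0+1\le S$ pieces.

Assign to bit $(j,I,y)$ the coordinate $y$ at the slots of $I$ with positions in $(2^{j-1},2^j]$. These sets of slot–coordinate pairs are disjoint. Given the other bits, guess this bit by comparing the average publication on its set with the midpoint of the two possible frequencies. By (7), a wrong guess implies loss at least $\beta V_{G_j}/8$ on that set.

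For fixed $j$, let $e_0$ and $e_1$ be the error probabilities given bit 0 and bit 1, averaged over the other bits and over $(I,y)$. Given bit 1, the average probability of $Q>1$ is at most $1/4$. Lemma VII.4 and Jensen's inequality give $3/4-e_1\le2\sqrt{e_0}$, so $e_0+e_1\ge1/9$. The expected loss is therefore at least

$$c\,S_0(d-1)\sum_jV_{G_j}.\tag{8}$$

The sets $G_j$ partition the types, so this is at least $cSdV$.

#### 2) Proof of Theorem V.2

Repeat Part 1 with $G_j=\{i:k_i\le j\}$ and zero baseline. For bit $(j,I,y)$, use $\nu=\sum_{i\in G_j}\sum_B\nu_{i,B}$. Here $B$ ranges over the type-$i$ blocks in $I$, and $\nu_{i,B}$ gives amplitude $\eta_{i,2^j}$ to the trajectory equal to $y$ on $B$ and zero elsewhere. This again raises the frequency of $y$ by $\Delta_{2^j}$ throughout $I$.

In a memoryless mechanism, the likelihood ratio of this trajectory moves only during $B$. Hence $W_s(\nu)=\sum_{i,B}W_s(\nu_{i,B})$. By the $2^j$-th slot of $I$, only $2^j/\omega_i$ of the type-$i$ blocks have started. Lemma VII.5, (6) and (7) give $Q(\nu)\le392\beta+o(1)\le1$ with probability $1-o(1)$.

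Thus (8) holds, now with $\sum_jV_{G_j}=\sum_kV_k(\ell-1-k)_+$. Averaging this bound with that of Part 1 proves Theorem V.2. □

#### 3) The term $V_k(\ell-k)$

From now on, use only symbols 0 and 1, so $m=1$. Write $\nu^{\mathcal I}_I=\nu^{\mathcal I}_{I,1}$. The *bump* $\nu_I=\nu_I^{\{I\}}$ gives amplitude $\eta_{i,|I|}$ to the indicator trajectory of $I$.

Start from a baseline with constant frequencies and a set of candidate intervals. We choose at most one bump per period, in chronological order, which gives at most $2S_0+1\le S$ pieces. A bump does not affect the law of the transcript before it begins.

For the current period, let $P$ be the law with the earlier choices, and let $P_I$ be the law with $\nu_I$ added. Call the period *costly* if its expected loss exceeds $\beta V_G/100$ under one of these laws, and make that choice. Otherwise add no bump.

Let $E_I$ be the event that the average publication on $I$ exceeds the baseline by at least $\Delta_{|I|}/2$. A wrong decision costs at least $\beta V_G/4$ on $I$. In a period that is not costly, therefore,

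$$P_I(E_I)\ge0.96,\qquad\sum_{|I|=h}P(E_I)\le0.04\quad\text{for each length }h.\tag{9}$$

Now fix $k<\ell-2$. Take $G=\{i:k_i=k\}$, zero baseline, the dyadic candidates of length $2^k$, and $\beta=\ln(H/2^k)/392$. By (6) and (7), $Q(\nu_I)\le\ln(H/2^k)$ always.

If (9) held, some candidate would have $P(E_I)\le0.04\cdot2^k/H$. Lemma VII.4 would then give $P_I(E_I)\le0.2+o(1)$, a contradiction. So every period is costly, and the expected loss is at least $cSV_k(\ell-k)$. For $k\ge\ell-2$, this bound follows from Part 1.

#### 4) The term $V\ln\ell$

By Part 1, we may assume that $\ell$ exceeds a large absolute constant. Set

$$J=\lfloor\sqrt\ell\rfloor,\qquad G=\{i:k_i\ge J\},\qquad K=\tfrac12\ln J,\qquad\beta=\frac K{32C_2}.$$

Since $\ln\ell\cdot\sum_{k<J}V_k\le C\max_kV_k(\ell-k)$, Part 3 covers the types outside $G$. It remains to force expected loss $cSV_G\ln\ell$.

Use the procedure of Part 3, with all dyadic intervals of lengths $1,2,\dots,2^{J-1}$ in $[T_0]$ as candidates. Let $\mathcal N_I$ be the finite set of directions $\nu_I^{\mathcal I}$, where $\mathcal I\ni I$ ranges over disjoint families of candidates.

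*A random baseline.* Put $R=100\max_I|\mathcal N_I|$ and use the baseline

$$a_0+\sum_I\sum_{\nu\in\mathcal N_I}U_{I,\nu}(\nu-\nu_I),$$

where the $U_{I,\nu}$ are independent and uniform in $[R]$. The differences $\nu-\nu_I$ change no frequency. Choose $a_0$ large enough that all profiles below are nonnegative. Add single-slot trajectories to $a_0$ so that each type's frequency is constant on $[T]$.

Write $P^{+\nu}$ for the law $P$ with direction $\nu$ added. For $\nu\in\mathcal N_I$ and $r\in\{1,2\}$, the laws $P^{+r\nu}$ and $P^{+r\nu_I}$ differ by a shift of $U_{I,\nu}$. Their total variation distance is thus at most $r/R$.

*Change of measure.* Call $I$ *heavy* if $\min_{\nu\in\mathcal N_I}Q_s(\nu)>K$ at some message up to the end of $I$. Let $\sigma_I$ be the first such time, or the end of $I$ if there is none. This time does not precede $I$, because $Q_s(\nu_I)=0$ until $I$ begins. By Lemma VII.5, the minimum at $\sigma_I$ is at most $K+1$ for large $N$.

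Let $B$ be determined at $\sigma_I$, and split it into events $B_\nu$ according to a minimizer. Lemma VII.4 and Cauchy–Schwarz give

$$\begin{aligned}P_I(B)&\le0.01+(1+o(1))\,e^{(K+1)/2}\sum_{\nu\in\mathcal N_I}\sqrt{P(B_\nu)\big(P^{+2\nu_I}(B_\nu)+2/R\big)}\\&\le0.01+2e^{K/2}\sqrt{P(B)}.\end{aligned}\tag{10}$$

*Periods that are not costly.* We claim that in such a period the heavy candidates cover more than $H/4$ slots in $P$-expectation. Suppose not.

The *shadow* of $I$ is the next dyadic interval of the same length. Let $F_I$ be the event that $I$ is not contained in the shadow of any longer heavy candidate of this period. This event is determined before $I$ begins. Let $F_I^*$ be the event that $F_I$ holds and $I$ is heavy.

Average over the period's candidates with weights $|I|/(JH)$, which sum to one. Every shadow of a heavy candidate lies in a maximal heavy candidate or its shadow. The union of these shadows is thus at most twice as long as the union of the heavy candidates. Hence the average of $P(F_I)$ is at least $1/2$.

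Two candidates satisfying $F^*$ with different right endpoints have disjoint shadows. Otherwise the shadows would be nested, and the shorter candidate would lie in the longer one's shadow. Candidates with the same right endpoint have total length at most twice the longest. Therefore $\sum_I|I|\,\mathbf 1\{F_I^*\}\le4H$, and the average of $P(F_I^*)$ is at most $4/J$. By (9), the average of $P(E_I)$ is at most $2^J/H\le1/J$.

The event $F_I\cap(E_I\cup\{I\text{ is heavy}\})$ is determined at $\sigma_I$. By (9), its $P_I$-probability is at least $P(F_I)-0.04$. So (10) gives

$$P(F_I)-0.05\le2e^{K/2}\sqrt{P(E_I)+P(F_I^*)}.$$

Averaging yields $0.45\le2J^{1/4}\sqrt{5/J}$, which is false for large $J$. This proves the claim.

*Counting the periods.* Consider the law after all choices have been made, and let $\mathcal I$ be the family of maximal heavy candidates. The processes $W_s$ are nondecreasing, and there are finitely many directions. By Lemma VII.5, with probability $1-o(1)$ the final transcript satisfies $Q(\nu_I^{\mathcal I})\ge K-1\ge K/2$ for all $I\in\mathcal I$.

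Lemma VII.6 holds for all families simultaneously. On this event it gives $\sum_{I\in\mathcal I}|I|\le2C_2\beta T_0/K=T_0/16$. The expected number of covered slots is therefore at most $T_0/8$ for large $N$. By the claim, at least half of the periods are costly, and the expected loss is at least $S_0\beta V_G/200\ge cSV_G\ln\ell$.

Parts 1, 3 and 4 bound $N\mathcal R_N$ below by $cS$ times each of the three terms of $\kappa_\ell$. Taking the largest completes the proof of Theorem V.1. □
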